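\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newcommand{\hyltl}{\textsf{HyLTL}}
\newcommand{\hyltlp}{\textsf{HyLTL}$^+$}
\newcommand{\ltl}{\textsf{LTL}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\U}{\mathbin{\mathbf{U}}}
\newcommand{\R}{\mathbin{\mathbf{R}}}
\newcommand{\autA}{\mathcal{A}}
\newcommand{\autH}{\mathcal{H}}
\newcommand{\FC}{\mathit{FC}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\code}{\mathrm{code}}
\newcommand{\Loc}{\mathrm{Loc}}
\newcommand{\Edg}{\mathrm{Edg}}
\newcommand{\Dyn}{\mathrm{Dyn}}
\newcommand{\Res}{\mathrm{Res}}
\newcommand{\Init}{\mathrm{Init}}
\newcommand{\sem}[1]{[\![#1]\!]}

\title{A simpler correctness proof for the translation of\\ positive \hyltl{} into hybrid automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hybrid systems can be verified against the temporal logic \hyltl{} by turning formulas into hybrid automata. For formulas with positive flow constraints, Bresolin obtained such an automaton from a B\"uchi automaton for a discrete \ltl{} formula. His correctness proof uses two structural inductions, a normal form for the B\"uchi automaton, and two translations of runs. In this paper we give a two-paragraph proof that needs no normal form, by associating with a hybrid trace the set of all its partial descriptions. We make explicit two conventions that the original theorem also needs: trajectories have compact domains, and a transition label permits every action consistent with it. We also give a short direct treatment of negated constraints, for formulas that do not mention derivatives.
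\end{abstract}

\section{Introduction}

A \emph{hybrid system} alternates continuous evolution with discrete events, as a room does when a thermostat switches its heater. The standard model of such systems is the \emph{hybrid automaton}~\cite{alur}. Since reachability in this model is undecidable~\cite{hkpv}, verification relies on approximate analysis, and it pays to encode the property of interest by a small automaton.

The logic \hyltl{} was introduced by Bresolin~\cite{has}, together with a tableau translation into hybrid automata. In~\cite{imp} he observed that flow constraints must occur positively for the translation to work, and gave a more economical construction for this fragment, called \hyltlp. The formula is read as a formula of discrete \ltl, an existing tool produces a B\"uchi automaton, and the constraints on its transitions are moved to their target states. The main theorem~\cite[Theorem~2]{imp} says that the result accepts exactly the models of the formula.

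The only proof of that theorem known to us is the original one. It represents a hybrid trace by a single discrete word. One induction shows that this representation preserves truth, and another that positive formulas are monotone. Monotonicity is then invoked to assume that no transition negates a flow constraint. Finally, runs are translated in each direction, and one direction calls on monotonicity again.

In this paper we represent a trace by all its \emph{descriptions}: the words that report its actions exactly, but may omit some of the constraints it respects. The formula holds exactly when some description satisfies its discrete version, and the hybrid automaton accepts exactly when the B\"uchi automaton accepts some description. The first fact is checked on literals and the second on one transition label. The normal form disappears, monotonicity is used once, and the two translations of runs become one equivalence. We use no lemma of~\cite{imp}, and assume of the B\"uchi automaton only that it has the right language and that its labels are satisfiable conjunctions of literals. As in the original proof and examples, trajectories have compact domains (Section~\ref{sec:pre}) and a label permits every action consistent with it (Section~\ref{sec:H}).

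The construction is Bresolin's, and so are the use of monotonicity and the idea of reading a word off a hybrid run. Our second fact is a hybrid form of the monotone closure of a nondeterministic automaton, given for finite words by Kuperberg~\cite[Lemma~2.4]{kup}. Behind both lies the classical observation that negative literals can be dropped from a disjunctive normal form of a monotone function; see, for instance, its use in~\cite[proof of Lemma~25]{km}. Our contribution is the shorter route through these ideas.

\section{Preliminaries}\label{sec:pre}

Fix a finite set $X$ of real variables and a finite set $A$ of \emph{actions}. A \emph{trajectory} is an almost everywhere differentiable function $\tau:[0,d]\to\mathbb{R}^X$, with $d\geq 0$. Non-compact domains are allowed by the definitions of~\cite{imp}, but are tacitly excluded from its main theorem: such a trajectory has no last state, so no automaton accepts a trace containing it.

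A \emph{flow constraint} $f$ compares two real-valued expressions in the variables and their derivatives. We write $\tau\vdash f$, and say that $\tau$ \emph{respects} $f$, if $f$ holds at every instant of $\tau$. Conditions on the derivative are waived where it is undefined, which includes the endpoints. For a set $C$ of constraints, $\tau\vdash C$ means that $\tau$ respects all its members. A \emph{jump constraint} is a comparison involving the values $\tilde x$ before a discrete event and the values $x$ after it.

A \emph{hybrid trace} is an infinite sequence $\alpha=\tau_1a_1\tau_2a_2\ldots$ of trajectories and actions. We put $a_0=\varepsilon$, a symbol outside $A$, so that the first position needs no separate treatment.

\section{\hyltl: syntax and semantics}

Let $\FC$ be a finite set of flow constraints. The formulas of \hyltlp{} are given by
\[
\psi ::= \top \mid \bot \mid f \mid a \mid \neg a \mid \psi\land\psi \mid \psi\lor\psi \mid \X\psi \mid \psi\U\psi \mid \psi\R\psi ,
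\]
where $f\in\FC$ and $a\in A$. Full \hyltl{} allows negation anywhere.

On a trace $\alpha$, a formula $\psi$ denotes a set of positions $\sem{\psi}_\alpha\subseteq\{1,2,\ldots\}$. For atoms,
\[
\sem{f}_\alpha=\{i\mid \tau_i\vdash f\},\qquad \sem{a}_\alpha=\{i\mid a_{i-1}=a\}.
\]
The constants and Boolean connectives have their set-theoretic meaning, and the temporal connectives are the operations
\begin{align*}
\X S &= \{i\mid i+1\in S\},\\
S\U S' &= \{i\mid \text{for some } j\geq i,\ j\in S' \text{ and } \{i,\ldots,j-1\}\subseteq S\},\\
S\R S' &= \{i\mid \text{for all } j\geq i,\ j\in S' \text{ or } \{i,\ldots,j-1\}\cap S\neq\emptyset\}.
\end{align*}
We write $\alpha\Vdash\psi$ if $1\in\sem{\psi}_\alpha$. By inspection, $\land,\lor,\X,\U,\R$ are \emph{monotone}: they preserve inclusion in each argument.

Discrete \ltl{} is interpreted on words $w=w_1w_2\ldots$ whose letters are sets of propositions. It uses the same operations, starting from $\sem{p}_w=\{i\mid p\in w_i\}$.

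\section{Hybrid Automata}

\begin{definition}
A \emph{hybrid automaton with B\"uchi condition (BHA)} consists of a finite set $\Loc$ of locations, sets $\Init,\mathcal{F}\subseteq\Loc$ of initial and final locations, edges $\Edg\subseteq\Loc\times A\times\Loc$, a set $\Dyn(\ell)$ of flow constraints for each location, and a set $\Res(e)$ of jump constraints for each edge.
\end{definition}

A BHA \emph{accepts} $\alpha$ if there are locations $\ell_1\ell_2\ldots$, the first initial and infinitely many final, such that for every $i\geq1$:
\begin{enumerate}
\item[(i)] $\tau_i\vdash\Dyn(\ell_i)$;
\item[(ii)] $(\ell_i,a_i,\ell_{i+1})$ is an edge, and its jump constraints hold between the last value of $\tau_i$ and the first value of $\tau_{i+1}$.
\end{enumerate}
In~\cite{imp} the two end values of $\tau_i$ must also be admissible for $\Dyn(\ell_i)$. This is already part of (i).

\section{A simpler correctness proof}

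We first recall the construction of~\cite{imp}, and then prove it correct.

\subsection{From \hyltl{} to a B\"uchi automaton}

Choose a finite set $B$ of fresh propositions and an injection $\code:A\cup\{\varepsilon\}\to 2^B$ with $\code(\varepsilon)=\emptyset$. Let $\bb(a)$ be the conjunction of literals over $B$ that is true exactly on $\code(a)$. (The auxiliary and padding actions of~\cite{imp} can be counted among the members of $A$.) Replacing each action $a$ in a formula $\varphi$ by $\bb(a)$ gives an \ltl{} formula $\gamma_0(\varphi)$ over $\FC\cup B$. Put
\[
\gamma(\varphi)=\bb(\varepsilon)\land\gamma_0(\varphi).
\]

A \emph{B\"uchi automaton} $\autA=\langle Q,q_0,\delta,F\rangle$ has finitely many states and transitions $(q,\beta,q')$, where each label $\beta$ is a satisfiable conjunction of literals over $\FC\cup B$. A path $q_0\xrightarrow{\beta_1}q_1\xrightarrow{\beta_2}\cdots$ is \emph{accepting} if it visits $F$ infinitely often. A word $w$ is accepted if, for some accepting path, each $w_i$ satisfies $\beta_i$. We call $\autA$ an automaton \emph{for} $\gamma(\varphi)$ if it accepts exactly the models of $\gamma(\varphi)$. Such an automaton is the input of the construction, and may come from any \ltl{} translator, for instance~\cite{ltl3ba}.

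\subsection{From the B\"uchi automaton to $\autH_\varphi$}\label{sec:H}

Let $C(\beta)$ be the set of flow constraints that occur unnegated in $\beta$. We say that $\beta$ \emph{allows} $a\in A\cup\{\varepsilon\}$ if $\beta\land\bb(a)$ is satisfiable.

\begin{definition}\label{def:H}
The BHA $\autH_\varphi$ built from $\autA$ has, for each transition $(q,\beta,q')\in\delta$:
\begin{enumerate}
\item the location $(q',C(\beta))$, with dynamics $C(\beta)$, which is final if $q'\in F$, and is made initial if $q=q_0$ and $\beta$ allows $\varepsilon$;
\item an edge $((q,C),a,(q',C(\beta)))$, without jump constraints, for every location $(q,C)$ and every $a\in A$ allowed by $\beta$.
\end{enumerate}
\end{definition}

Algorithm~1 of~\cite{imp} explores this automaton from its initial locations. It keeps every edge leaving a location it has found, so its output has the same runs.

One detail of the printed algorithm needs correcting: it tests $\beta\to\bb(a)$ where we test that $\beta$ allows $a$. The tests agree when every label fixes all the propositions in $B$, and our theorem then applies to the printed algorithm verbatim. Labels can always be split into this form without changing $\autH_\varphi$. On other labels the printed test can lose necessary edges. In Figure~1 of~\cite{imp}, for example, the loops labelled $\top$ would yield no edges and no trace would be accepted. The hybrid automaton drawn there follows the reading adopted here.

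\subsection{Correctness}

\begin{definition}
A \emph{description} of a trace $\alpha$ is a word $w$ such that, for every $i\geq1$,
\[
w_i=\code(a_{i-1})\cup D_i\qquad\text{for some } D_i\subseteq\FC \text{ with } \tau_i\vdash D_i .
\]
The \emph{full} description $\Sigma(\alpha)$ takes $D_i=\{f\in\FC\mid\tau_i\vdash f\}$.
\end{definition}

\begin{theorem}[{\cite[Theorem~2]{imp}}]\label{th:main}
Let $\varphi$ be a formula of \hyltlp, let $\autA$ be any B\"uchi automaton for $\gamma(\varphi)$, and let $\autH_\varphi$ be as in Definition~\ref{def:H}. Then $\autH_\varphi$ accepts a hybrid trace $\alpha$ if and only if $\alpha\Vdash\varphi$.
\end{theorem}

\begin{proof}
We prove two equivalences, whose right-hand sides agree by the choice of $\autA$:
\begin{align}
\alpha\Vdash\varphi &\iff \text{some description of $\alpha$ satisfies $\gamma(\varphi)$},\label{eq:logic}\\
\autH_\varphi\text{ accepts }\alpha &\iff \text{some description of $\alpha$ is accepted by $\autA$}.\label{eq:aut}
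\end{align}
For~\eqref{eq:logic}, let $w$ be a description of $\alpha$. If $\psi$ is $\top$, $\bot$, $f$, $a$ or $\neg a$, then by definition
\begin{equation}\label{eq:incl}
\sem{\gamma_0(\psi)}_w\subseteq\sem{\psi}_\alpha,\qquad\text{with equality if } w=\Sigma(\alpha).
\end{equation}
The connectives $\land,\lor,\X,\U,\R$ act on both sides by the same monotone operations, so~\eqref{eq:incl} extends to $\psi=\varphi$. Since every description satisfies $\bb(\varepsilon)$ at position~$1$, this gives~\eqref{eq:logic}.

For~\eqref{eq:aut}, Definition~\ref{def:H} says that $\autH_\varphi$ accepts $\alpha$ exactly when $\autA$ has an accepting path $q_0\xrightarrow{\beta_1}q_1\xrightarrow{\beta_2}\cdots$, giving the locations $(q_i,C(\beta_i))$, such that for every $i\geq1$
\[
\beta_i\text{ allows }a_{i-1}\quad\text{and}\quad\tau_i\vdash C(\beta_i).
\]
This condition holds if and only if $\beta_i$ is satisfied by some letter $\code(a_{i-1})\cup D_i$ with $\tau_i\vdash D_i$. Indeed, such a letter satisfies $\beta_i\land\bb(a_{i-1})$ and has $D_i\supseteq C(\beta_i)$. Conversely, $D_i=C(\beta_i)$ works, because a satisfiable label negates no member of $C(\beta_i)$. Choosing one such letter for each $i$ is the same as choosing a description accepted along the path, which gives~\eqref{eq:aut}.
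\end{proof}

\section{The argument at work}

As an example, take $\varphi=\top\U f$. An automaton for $\gamma(\varphi)$, with final state $q_2$, is
\[
q_0\xrightarrow{\bb(\varepsilon)\land\neg f}q_1,\quad
q_0\xrightarrow{\bb(\varepsilon)\land f}q_2,\quad
q_1\xrightarrow{\neg f}q_1,\quad
q_1\xrightarrow{f}q_2,\quad
q_2\xrightarrow{\top}q_2 .
\]
It is not in the normal form of~\cite{imp}, but Theorem~\ref{th:main} applies to it directly. The locations of $\autH_\varphi$ are $(q_1,\emptyset)$, $(q_2,\{f\})$ and $(q_2,\emptyset)$. A run may wait in $(q_1,\emptyset)$ along a trajectory that respects $f$. The underlying path does not read $\Sigma(\alpha)$, but it does read a description that omits $f$ at that position.

Positivity of the formula cannot simply be dropped. The proof of~\eqref{eq:aut} does not use it, and every trace has a description satisfying $\gamma(\neg f)$, so $\autH_{\neg f}$ accepts every trace.

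\subsection{Negated flow constraints}

This last part is not needed for Theorem~\ref{th:main}. Negation is handled in~\cite[Lemma~1]{imp} by cutting trajectories with a fresh action $T$ and rewriting the formula, which requires a further induction. The rewriting of $\neg f$ holds whenever the first piece respects the complementary comparison $\bar f$. This is unsound for derivatives: a constant trajectory respects $\dot x\geq0$, yet a one-point piece cut from its start respects $\dot x<0$ vacuously. We therefore assume that no constraint in $\FC$ mentions derivatives. We keep Bresolin's idea of cutting, but apply it to the automaton, so that no rewriting is needed.

A \emph{subdivision} of $\alpha$ is a trace over $A\cup\{T\}$, with $T\notin A$, obtained by cutting each trajectory into finitely many closed pieces separated by $T$. Consecutive pieces share their endpoint, and a piece may be a single point. Let $N(\beta)$ be the set of flow constraints negated in $\beta$. The BHA $\autH'_\varphi$ has locations $(q,C,N)\in Q\times2^{\FC}\times2^{\FC}$, with dynamics $C$, final when $q\in F$. Here $N$ lists the constraints whose failure has yet to be witnessed.
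\begin{enumerate}
\item For $(q_0,\beta,q')\in\delta$ with $\beta$ allowing $\varepsilon$, the location $(q',C(\beta),N(\beta))$ is initial.
\item For $(q,\beta,q')\in\delta$ with $\beta$ allowing $a\in A$, an $a$-edge without jump constraints leads from each $(q,C,\emptyset)$ to $(q',C(\beta),N(\beta))$.
\item For $f\in N$, a $T$-edge leads from $(q,C,N)$ to $(q,C,N\setminus\{f\})$, with jump constraints $\bar f$ and $x=\tilde x$ for all $x\in X$.
\end{enumerate}

\begin{theorem}\label{th:neg}
Suppose that no constraint in $\FC$ mentions derivatives. Let $\varphi$ be a formula of \hyltl, and build $\autH'_\varphi$ from any B\"uchi automaton $\autA$ for $\gamma(\varphi)$. Then $\alpha\Vdash\varphi$ if and only if $\autH'_\varphi$ accepts some subdivision of $\alpha$.
\end{theorem}

\begin{proof}
The automaton can pass from $(q,C,N)$ to $(q,C,\emptyset)$ along some cutting of a trajectory $\tau$ if and only if $\tau\vdash C$ and $\tau\nvdash f$ for all $f\in N$. Indeed, without derivatives $\tau$ respects $C$ exactly when all its pieces do. The $T$-edges exhibit an instant of failure for each $f\in N$, and conversely we can cut at one such instant for each $f$, in nondecreasing order.

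Hence some subdivision of $\alpha$ is accepted exactly when $\autA$ has an accepting path on which, for every $i$, the label $\beta_i$ allows $a_{i-1}$, and $\tau_i$ respects all of $C(\beta_i)$ and none of $N(\beta_i)$. This says that $\autA$ accepts $\Sigma(\alpha)$, that is, $\Sigma(\alpha)\Vdash\gamma(\varphi)$. The equality in~\eqref{eq:incl} is preserved by negation as well, so this is equivalent to $\alpha\Vdash\varphi$.
\end{proof}

\section{Conclusion}

In this paper we reproved the correctness of Bresolin's translation of \hyltlp, for compact trajectories and with the action test read as consistency. Both the formula and the hybrid automaton ask that some description of the trace belong to one and the same discrete language. For formulas without derivatives, negated constraints can be checked directly by guarded edges. We have not treated negation in the presence of derivatives, where cutting a trajectory can change the constraints it respects.

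\end{document}
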